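# Concise linearizations of mixed 0-1 quadratic programs that retain RLT strength at nodes of bounded depth

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adams, Forrester and Glover linearize a mixed 0-1 quadratic program in $n$ binary variables, using $2n$ auxiliary variables and $2n$ additional constraints, so that the root relaxation attains the level-1 bound of the reformulation-linearization technique (RLT). This strength can be lost upon branching. For feasible programs satisfying the usual boundedness assumptions, we show that $O(n\log n)$ variables and constraints retain the RLT bound, of any fixed level, at all $2n^2+1$ nodes of depth at most two. Size $O(n)$ suffices if an arbitrarily small loss $\varepsilon>0$ is allowed below the root. Size $n+o(n)$ retains the bound without loss at the root and at $\Theta(n^2/\log^4 n)$ further nodes. For each fixed even depth $d$, the worst-case size needed to retain the bound within every $\varepsilon>0$ is $\Theta(n^{d/2})$, and linear size is impossible at depth three. For rational data the formulations are computable in polynomial time, although their coefficients can be exponentially large.

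*Keywords:* Mixed 0-1 program; Linearization; Branch-and-bound; Extended formulation

## 1. Introduction

Mixed 0-1 quadratic programs are often solved by passing an equivalent mixed 0-1 linear program to a branch-and-bound code. The code then solves a linear relaxation at each node that it visits. A good linearization should keep these relaxations small, and it should produce strong bounds both before and after variables are fixed.

Two classical methods emphasize different parts of this requirement. For a problem with $n$ binary variables, the method of Glover [7], in the reduced form of [1], adds $n$ nonnegative variables and $n$ constraints, but its bounds can be weak. The reformulation-linearization technique (RLT) of Sherali and Adams [14,15] gives much stronger bounds, and uses on the order of $n^2$ new variables at its first level.

Adams, Forrester and Glover [2] reconciled the two methods at the root node. Their main theorem converts an optimal dual solution of the level-1 RLT into a linearization having $2n$ new nonnegative variables, $2n$ new constraints, and the same relaxation value. They also observed that the agreement can end once branching begins. On their quadratic knapsack instances with $n=100$, the concise form was much faster, but enumerated 59,001 nodes on average against 1266 for the RLT.

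Later work has refined this transfer of bounds. Billionnet, Elloumi and Plateau [4] derive compact linear and convex quadratic reformulations from linear and semidefinite relaxations. For unconstrained 0-1 problems, Hansen and Meyer [9] reach the bound of the standard linearization within the size of Glover's formulation. Subsets of the RLT constraints are studied computationally in [6], and recent methods carry semidefinite bounds into sparse linear programs [8] and convex reformulations [11]. To our knowledge, no earlier linearization of subquadratic size is guaranteed to match the RLT at all nodes where two variables have been fixed.

This paper provides such a guarantee. A known bound at a single node can always be imposed by one inequality, so the issue is whether many nodes can share a few inequalities. Our main result, Theorem 3, takes two lists of $p$ nodes and arbitrary valid bounds at the $p^2$ nodes formed by combining a member of each list. It enforces all these bounds with $O(p\log p)$ continuous variables and constraints, or with $O(p)$ of them up to any prescribed tolerance $\varepsilon>0$. Under the feasibility and boundedness assumptions of Section 2, the consequences are as follows.

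| Formulation | New variables and constraints | Nodes with at least the RLT bound |
|---|---|---|
| [2, Theorem 3] | $2n$ of each | the root |
| Theorem 5 | $n+o(n)$ of each | depth at most 2, on any chosen $\lfloor n/\log_2^2 n\rfloor$ variables |
| Theorem 4(a) | $O(n\log n)$ | all of depth at most 2 |
| Theorem 4(b) | $O(n)$ | the root, and within $\varepsilon$ all of depth at most 2 |

The last three rows hold for any fixed RLT level, and the last two extend to any fixed depth $d$ with $n^{\lceil d/2\rceil}$ in place of $n$. We also prove that $n$ constraints can be necessary for equivalence alone, and that depth $d\ge2$ can require size $\Omega(n^{d/2})$. As in [2], size refers to numbers of variables and constraints. Our constraints are dense and can have exponentially large coefficients, so the results are theoretical in nature.

Several ingredients have precedents. Hrubeš and Talebanfard [10] use two lists of assignments, with one aggregated inequality per list member, to separate any subset of $\{0,1\}^n$ from its complement by an extended formulation of size $O(2^{n/2})$. A similar square-root saving occurs for quadratizations of pseudo-Boolean functions [3]. Those results concern binary points, whereas we must enforce many different numerical bounds over overlapping faces of the relaxation. Our grouping of the bounds into blocks is in the spirit of the small extended formulations of polygons in [12,16], and our lower bound for depth $d$ adapts the algebraic counting argument of [5].

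## 2. Mathematical background

We adopt the setting of [2] and consider

$$
\text{QP: minimize}\quad f(x,y)=l(x,y)+\sum_{j=1}^n g_j(x,y)x_j\quad\text{subject to}\quad (x,y)\in X\equiv\{(x,y)\in S: x\text{ binary}\}.
$$

The functions $l$ and $g_j$ are linear, the variables $y$ are continuous, and the polyhedron $S$ implies $0\le x\le1$. We assume throughout that $X$ is nonempty, that each $g_j$ is bounded on $S$, and that the level-1 RLT relaxation has a finite optimal value. The last two conditions are automatic when $S$ is bounded.

A *linearization* of QP is a program

$$
\text{P: minimize}\quad T(x,y,z)\quad\text{subject to}\quad (x,y)\in X,\quad (x,y,z)\in Z,
$$

where $T$ is affine, $Z$ is a polyhedron, and the *auxiliary variables* $z$ are continuous, such that

$$
\min\{T(x,y,z):(x,y,z)\in Z\}=f(x,y)\qquad\text{for each fixed }(x,y)\in X. \tag{1}
$$

The *structural constraints* of P are the equations and inequalities defining $Z$, other than nonnegativity restrictions on auxiliary variables. Its *size* is the total number of auxiliary variables and structural constraints. The constraints of $S$ are not counted. The continuous relaxation replaces $X$ by $S$.

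### 2.1. Glover's method

Let $L_j$ and $U_j$ be the minimum and maximum of $g_j$ over $S$. The reduced form [1,2] of the method of [7] is

$$
\begin{aligned}
\text{G: minimize}\quad & l(x,y)+\sum_{j=1}^n(L_jx_j+z_j)\\
\text{subject to}\quad & z_j\ge g_j(x,y)-U_j(1-x_j)-L_jx_j,\quad z_j\ge0\qquad j=1,\dots,n,\\
&(x,y)\in X.
\end{aligned}
$$

The least feasible value of $L_jx_j+z_j$ is $0$ when $x_j=0$ and is $g_j(x,y)$ when $x_j=1$. Hence G is a linearization with $n$ auxiliary variables and $n$ structural constraints.

### 2.2. The RLT

The level-1 RLT multiplies every constraint of $S$ by every factor $x_j$ and $1-x_j$, sets $x_j^2=x_j$, and replaces each remaining product, in both the constraints and the objective, by a new variable. Level $\lambda$ uses products of $\lambda$ such factors on distinct variables. Each level is a relaxation of QP that is at least as strong as the preceding one, and for fixed $\lambda$ it is a linear program of polynomial size [14,15].

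The construction of [2] uses binary identities to write $f$ as a linear function plus products of linear functions with the $2n$ factors $x_j$ and $1-x_j$. It then applies Glover's inequalities to each product. By [2, Theorem 3], the best such rewrite has exactly the level-1 relaxation value.

### 2.3. Node bounds

A *node* $N$ consists of disjoint sets $N^0,N^1\subseteq\{1,\dots,n\}$ indexing the variables fixed to $0$ and $1$. Its *depth* is $|N^0|+|N^1|$, and the *root* is the node of depth zero. No branching order is presumed. Define

$$
\delta_N(x)=\sum_{j\in N^0}x_j+\sum_{j\in N^1}(1-x_j).
$$

On $[0,1]^n$, this function vanishes precisely where $x$ agrees with $N$. It is at least $1$ at every other binary point.

We write $v(\mathrm P,N)$ for the value of the continuous relaxation of P under the restriction $\delta_N(x)=0$, with $+\infty$ denoting infeasibility. The corresponding value for the level-$\lambda$ RLT is $v_\lambda(N)$. The next example shows that agreement at the root does not carry over to other nodes.

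**Example 2.1.** Minimize $f=(x_1+x_2)x_5+(x_3+x_4)(1-x_5)$ with $S=[0,1]^5$. Linearizing the two products as in [2] gives the objective $z_1+z_2$ and the constraints

$$
\begin{aligned}
&0\le z_1\le2x_5, && x_1+x_2-2(1-x_5)\le z_1\le x_1+x_2,\\
&0\le z_2\le2(1-x_5), && x_3+x_4-2x_5\le z_2\le x_3+x_4.
\end{aligned}
$$

The root value is $0$, which is the integer optimum, so this rewrite is best possible at the root. At the node $x_1=x_3=1$ the value remains $0$, as shown by $x=(1,0,1,0,\tfrac12)$ and $z=0$. The level-1 RLT has value $1$ there, because

$$
f=x_1+x_3-1+(1-x_1)(1-x_5)+(1-x_3)x_5+x_2x_5+x_4(1-x_5)
$$

and the four products have nonnegative linearized values.

There is an elementary repair, in the manner of the optimality cuts of [13]. If $b_0$ is a lower bound on $f$ over $X$, and $b_N\ge b_0$ is a finite lower bound at node $N$, we may append

$$
T\ge b_N-(b_N-b_0)\delta_N(x). \tag{2}
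$$

In particular, one inequality transfers any root bound. However, there are $2n^2+1$ nodes of depth at most two, and treating each by (2) gives a formulation of quadratic size.

## 3. Retaining strength under branching

This section replaces $p^2$ inequalities of the form (2) by a system whose size is nearly linear in $p$.

Fix a linearization P and two lists of nodes $A_1,\dots,A_p$ and $B_1,\dots,B_p$. In this section $i$ and $j$ range from $1$ to $p$. Call the pair $(i,j)$ *active* at $x\in[0,1]^n$ if $\delta_{A_i}(x)=\delta_{B_j}(x)=0$. Many pairs can be active at once. Numbers $b_0\in\mathbb R$ and $b_{ij}\in[b_0,+\infty]$ are *valid bounds* if every $(x,y)\in X$ satisfies $f(x,y)\ge b_0$, and also $f(x,y)\ge b_{ij}$ for each pair active at $x$.

The construction has two parts. The first aggregates $p^2$ conditional inequalities into $2p$ constraints, at the cost of a factor $p$. Given a nonnegative $p\times p$ matrix $\omega$ and affine expressions $u$ and $e$, let $\mathrm C(\omega,u,e)$ be the following system in $p$ new variables $\zeta\ge0$:

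$$
\zeta_j\ge u-\delta_{B_j}(x)\qquad\forall j, \tag{3}
$$

$$
\sum_j\omega_{ij}\zeta_j\le pe+\Big(\sum_j\omega_{ij}\Big)\delta_{A_i}(x)\qquad\forall i. \tag{4}
$$

**Theorem 1.**

(a) *Suppose that $x$ is binary, $0\le u\le1$, $e\ge0$, and $\omega_{ij}u\le e$ for every pair active at $x$. Then $\mathrm C(\omega,u,e)$ has a solution.*

(b) *Suppose that $x\in[0,1]^n$ and that $\mathrm C(\omega,u,e)$ has a solution. Then $\omega_{ij}u\le pe$ for every pair active at $x$.*

**Proof.** For (a), set $\zeta_j=u$ if $\delta_{B_j}(x)=0$, and $\zeta_j=0$ otherwise. In the second case $\delta_{B_j}(x)\ge1\ge u$, so (3) holds. If $\delta_{A_i}(x)=0$, each of the $p$ terms on the left of (4) is at most $e$. Otherwise $\delta_{A_i}(x)\ge1$, and (4) follows from $\zeta_j\le1$ and $e\ge0$.

For (b), inequality (3) gives $\zeta_j\ge u$. All terms on the left of (4) are nonnegative, so $\omega_{ij}u\le\omega_{ij}\zeta_j\le pe$. □

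To make the factor $p$ harmless, we will compare the ranks of the bounds on an exponential scale. The second part of the construction converts a rank back into a bound.

Put $s=p+1$ and $I=\{0,\dots,s-1\}$. There are at most $p^2+1$ distinct finite numbers among $b_0$ and the $b_{ij}$. List them in increasing order, and continue the list in unit steps, to obtain

$$
b_0=\beta_0<\beta_1<\dots<\beta_{s^2}.
$$

Let $\Delta=\beta_{s^2}-\beta_0$, let $\gamma$ be the smallest difference of consecutive terms, and let $W$ be an integer with $W\ge\Delta/\gamma$. Note that $\Delta/\gamma\ge s^2\ge4$.

Introduce nonnegative variables $\pi_a$ and $\sigma_c$, for $a,c\in I$, to represent the two base-$s$ digits of a rank. Impose

$$
\sum_{a\in I}\pi_a=1,\qquad \sum_{c\in I}\sigma_c=\sum_{a\in I}W^{-sa}\pi_a, \tag{5}
$$

$$
T\ge\beta_{s(h+1)}-W^{sh}\sum_{c\in I}\big(\beta_{s(h+1)}-\beta_{sh+c}\big)\sigma_c\qquad\forall h\in I. \tag{6}
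$$

For a given rank $r=sh+k$ with $h,k\in I$, we use the abbreviations $Q_c=W^{sh}\sigma_c$ and

$$
P^-=\sum_{a<h}W^{s(h-a)}\pi_a,\qquad P^+=\sum_{a>h}\pi_a,\qquad Q^-=\sum_{c<k}Q_c,\qquad Q^+=\sum_{c>k}Q_c. \tag{7}
$$

These nonnegative quantities measure the weight placed below and above the two digits of $r$.

**Theorem 2.**

(a) *Let $R=sH+K$ with $H,K\in I$. If $T\ge\beta_R$, then (5) and (6) are satisfied by*

$$
\pi_H=1,\qquad\sigma_K=W^{-sH},\qquad\text{all other entries of }\pi\text{ and }\sigma\text{ zero}. \tag{8}
$$

(b) *For every $r=sh+k$ with $h,k\in I$, every solution of (5) and (6) with $\pi,\sigma\ge0$ satisfies*

$$
T-\beta_r\ \ge\ \gamma\big(\tfrac12P^++Q^+\big)-\Delta\big(P^-+Q^-\big). \tag{9}
$$

**Proof.** The point (8) satisfies (5), and makes the right side of (6) equal to

$$
\beta_{s(h+1)}-W^{s(h-H)}\big(\beta_{s(h+1)}-\beta_{sh+K}\big).
$$

For $h=H$ this is $\beta_R$. For $h<H$ it is at most $\beta_{s(h+1)}\le\beta_R$. For $h>H$ it is at most $\beta_{s^2}-W\gamma\le\beta_0\le\beta_R$. This proves (a).

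For (b), subtract $\beta_r$ from inequality $h$ of (6) and rearrange to obtain

$$
T-\beta_r\ge\big(\beta_{s(h+1)}-\beta_r\big)\Big(1-\sum_cQ_c\Big)+\sum_c\big(\beta_{sh+c}-\beta_r\big)Q_c. \tag{10}
$$

By (5) and $W\ge2$,

$$
1-\sum_cQ_c=\sum_a\big(1-W^{s(h-a)}\big)\pi_a\ge\tfrac12P^+-P^-.
$$

Since $\gamma\le\beta_{s(h+1)}-\beta_r\le\Delta$, the first term on the right of (10) is at least $\tfrac12\gamma P^+-\Delta P^-$. The second is at least $\gamma Q^+-\Delta Q^-$. Adding these estimates gives (9). □

By (9), it remains to control $P^-+Q^-$ whenever a pair of rank $r$ is active. Two copies of system C will make this quantity arbitrarily small. A logarithmic number of copies will bound it by a small multiple of $\tfrac12P^++Q^+$, and so remove the loss altogether.

**Theorem 3.** *Let P be any linearization of QP, let $b_0$ and $b_{ij}$ be valid bounds for two lists of $p\ge1$ nodes, and put $\kappa=\lceil\log_2(p+1)\rceil$.*

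(a) *One can append to P at most $(4\kappa+3)(p+1)$ nonnegative variables and $(10\kappa+3)(p+1)$ structural constraints so that the result is a linearization of QP, and every point of its continuous relaxation satisfies $T\ge b_0$ and $T\ge b_{ij}$ for all pairs active at $x$.*

(b) *For every $\varepsilon>0$, the same holds with $5p+2$ variables and $7p+4$ constraints if $T\ge b_{ij}$ is weakened to $T\ge b_{ij}-\varepsilon$.*

*In both cases, a pair with $b_{ij}=+\infty$ is active at no point of the relaxation. For rational data, the appended system can be written in time polynomial in the encoding length of P, the lists, the bounds and, in (b), $\varepsilon$.*

**Proof.** Define the rank $r_{ij}$ by $b_{ij}=\beta_{r_{ij}}$ when $b_{ij}$ is finite, and put $r_{ij}=0$ otherwise. Since $r_{ij}\le p^2<s^2$, we may write $r_{ij}=sh_{ij}+k_{ij}$ with $h_{ij},k_{ij}\in I$. Define

$$
\omega^0_{ij}=\begin{cases}1&\text{if }b_{ij}=+\infty,\\0&\text{otherwise,}\end{cases}\qquad\omega^1_{ij}=W^{2sh_{ij}},\qquad\omega^2_{ij}=W^{r_{ij}}.
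$$

Each copy of system C below has its own variables $\zeta$.

*The common constraints.* In both parts we append $T\ge b_0$, constraints (5) and (6), and $\mathrm C(\omega^0,1,0)$. These account for $3p+2$ variables and $3p+4$ constraints. By Theorem 1(b), no point of the relaxation has an active pair with $b_{ij}=+\infty$.

Appending constraints cannot lower the minimum in (1). To preserve (1), it therefore suffices to extend, for each $(x,y)\in X$, a solution of P having $T=f(x,y)$. Let $R=sH+K$ be the largest rank of a pair active at $x$, with $R=0$ if there is none. Validity of the bounds gives $T\ge\beta_R\ge b_0$. Thus (8) satisfies (5) and (6), by Theorem 2(a). No active pair has an infinite bound, so $\mathrm C(\omega^0,1,0)$ is solvable by Theorem 1(a). Call this the *canonical extension* of $(x,y)$. By the choice of $R$,

$$
\omega^1_{ij}W^{-2sH}\le1\quad\text{and}\quad\omega^2_{ij}W^{-R}\le1\qquad\text{for every pair active at }x. \tag{11}
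$$

*Part (b).* Take $W=\lceil\max\{\Delta/\gamma,\,2p\Delta/\varepsilon\}\rceil$, and further append

$$
\mathrm C\Big(\omega^1,\ \sum_{a\in I}W^{-2sa}\pi_a,\ 1\Big),\qquad\mathrm C\Big(\omega^2,\ \sum_{c\in I}W^{-c}\sigma_c,\ 1\Big).
$$

The totals are now $5p+2$ variables and $7p+4$ constraints. At a canonical extension, the two expressions $u$ equal $W^{-2sH}$ and $W^{-R}$. Both systems are then solvable by (11) and Theorem 1(a), so (1) is preserved.

Consider any point of the relaxation with an active pair whose bound is finite. Let $r=sh+k$ be the rank of that pair, and use notation (7). Theorem 1(b) gives

$$
\sum_aW^{2s(h-a)}\pi_a\le p,\qquad\sum_cW^{k-c}Q_c\le p.
$$

The left sides are at least $WP^-$ and $WQ^-$, respectively. Hence (9) yields $T\ge\beta_r-2p\Delta/W\ge\beta_r-\varepsilon$.

*Part (a).* Take $W=\lceil5p\kappa\Delta/\gamma\rceil$. Write the members of $I$ with $\kappa$ binary digits. For each digit position and each value $0$ or $1$, form the set of members having that value in that position. Let $\mathcal M$ be this standard separating family of $2\kappa$ sets. For any $h\in I$, exactly $\kappa$ of the sets omit $h$, and each $a\ne h$ lies in at least one and at most $\kappa$ of those sets.

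For each $M\in\mathcal M$, append to the common constraints a variable $e_M\ge0$, the systems

$$
\mathrm C\Big(\omega^1,\ \sum_{a\in M}W^{-2sa}\pi_a,\ \sum_{a\in M}\pi_a\Big),\qquad\mathrm C\Big(\omega^2,\ \sum_{c\in M}W^{-c}\sigma_c,\ e_M\Big), \tag{12}
$$

and the inequalities

$$
e_M\le W^{sh}\sum_{c\in M}\sigma_c+\sum_{a>h}\pi_a\qquad\forall h\in I. \tag{13}
$$

Each $M$ contributes $2p+1$ variables and $5p+1$ constraints. The totals are $(4\kappa+3)p+2\kappa+2$ variables and $(10\kappa+3)p+2\kappa+4$ constraints, which are within the stated limits.

At a canonical extension, set $e_M=1$ if $K\in M$ and $e_M=0$ otherwise. In the first system of (12), the pair $(u,e)$ equals $(W^{-2sH},1)$ or $(0,0)$. In the second it equals $(W^{-R},1)$ or $(0,0)$. Both systems are solvable by (11) and Theorem 1(a). Inequality (13) needs checking only when $K\in M$. Its first term on the right is then at least $1$ if $h\ge H$, and its second term equals $1$ if $h<H$. Thus (1) is preserved.

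Again consider any point of the relaxation with an active pair of finite bound and rank $r=sh+k$. Applying Theorem 1(b) to (12), and using inequality $h$ of (13), we obtain for every $M\in\mathcal M$

$$
\sum_{a\in M}W^{2s(h-a)}\pi_a\le p\sum_{a\in M}\pi_a, \tag{14}
$$

$$
\sum_{c\in M}W^{k-c}Q_c\le p\Big(\sum_{c\in M}Q_c+P^+\Big). \tag{15}
$$

Sum (14) over the $\kappa$ sets that omit $h$. The variable $\pi_h$ does not occur, every other index occurs between $1$ and $\kappa$ times, and $\sum_{a<h}\pi_a\le P^-$. Therefore

$$
WP^-\le p\kappa\,(P^-+P^+).
$$

Summing (15) over the $\kappa$ sets that omit $k$ gives, in the same way,

$$
WQ^-\le p\kappa\,(Q^-+Q^++P^+).
$$

Together these imply

$$
(W-p\kappa)(P^-+Q^-)\le p\kappa\,(2P^++Q^+)\le4p\kappa\big(\tfrac12P^++Q^+\big).
$$

Since $W-p\kappa\ge4p\kappa\Delta/\gamma$, we have $\Delta(P^-+Q^-)\le\gamma(\tfrac12P^++Q^+)$. Inequality (9) now gives $T\ge\beta_r$.

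Finally, in both parts $\log W$ is polynomial in the encoding length, and all exponents of $W$ have magnitude at most $2s^2$. The coefficients can therefore be computed in polynomial time. □

Two features of the theorem deserve mention. First, all constraints of P are kept, so no node bound is weakened. If P is the formulation of [2], the result is at least as strong as that formulation at every node. Second, the proof uses only the validity of the bounds. They may come from any RLT level, from a semidefinite relaxation, or from dual solutions that are feasible but not optimal.

## 4. Choosing the nodes

We now apply Theorem 3 with $\mathrm P=\mathrm G$ and with RLT bounds. Let $b_0=v_\lambda(\text{root})$, which is finite under our assumptions. If $A_i$ and $B_j$ do not conflict, let $b_{ij}=v_\lambda(N)$, where $N$ combines their restrictions. A conflicting pair is never active and is assigned $b_{ij}=b_0$. These bounds are valid. For rational data and fixed $\lambda$, they are found by solving at most $p^2+1$ linear programs of polynomial size. All formulations of this section are then computable in polynomial time.

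### 4.1. All nodes of bounded depth

The first choice of lists covers the top of the tree under every rule for branching on the variables $x$.

**Theorem 4.** *Fix a depth $d\ge1$ and an RLT level $\lambda\ge1$, and let QP satisfy the assumptions of Section 2.*

(a) *QP has a linearization P of size $O(n^{\lceil d/2\rceil}\log n)$ with $v(\mathrm P,N)\ge v_\lambda(N)$ at every node $N$ of depth at most $d$.*

(b) *For every $\varepsilon>0$, QP has a linearization P of size $O(n^{\lceil d/2\rceil})$ with $v(\mathrm P,N)\ge v_\lambda(N)-\varepsilon$ at these nodes, and with no loss at the root. For $d=2$, it has at most $11n+2$ auxiliary variables and $15n+4$ structural constraints.*

*The implied constants depend only on $d$.*

**Proof.** Let both lists consist of all nodes with depth between $1$ and $\lceil d/2\rceil$, so that $p=O(n^{\lceil d/2\rceil})$. Every node with depth between $1$ and $d$ combines two members of the list, possibly equal. The root is covered by $T\ge b_0$. Apply Theorem 3 and add the $n$ variables and $n$ constraints of G. For $d=2$ we have $p=2n$, which gives the stated counts. □

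Suppose that $f$ is integer valued on $X$. The bounds then remain valid when rounded up. Applying Theorem 3(b) to the rounded bounds with $\varepsilon=\tfrac12$ gives $\lceil v(\mathrm P,N)\rceil\ge\lceil v_\lambda(N)\rceil$. Consequently, in a code that rounds its bounds, a formulation of linear size fathoms by bound every node of depth at most two that the RLT would fathom by bound.

### 4.2. Formulations of asymptotically minimum constraint count

Shorter lists improve on [2, Theorem 3] both in size, for large $n$, and in the set of nodes covered.

**Theorem 5.** *Fix $\lambda\ge1$, let QP satisfy the assumptions of Section 2, and let $J$ be a nonempty set of at most $n/\log_2^2n$ binary variables. There is a linearization P with $n+O(n/\log n)$ auxiliary variables and $n+O(n/\log n)$ structural constraints such that $v(\mathrm P,N)\ge v_\lambda(N)$ at all $2|J|^2+1$ nodes of depth at most two that fix only variables of $J$.*

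**Proof.** Let both lists consist of the $p=2|J|$ nodes that fix one variable of $J$. Theorem 3(a) appends $O(p\log(p+1))=O(n/\log n)$ variables and constraints to G. □

Because this formulation is built on G, it need not dominate that of [2] at the remaining nodes.

## 5. Limits on conciseness

We next show that the preceding sizes leave little room for improvement in the worst case. Both results apply to all linearizations as defined in Section 2, with arbitrary real coefficients. The first shows that the leading term of the constraint count in Theorem 5 is optimal.

**Theorem 6.** *Every linearization of the problem with $f=\sum_{j=1}^nx_jy_j$ and $S=[0,1]^n\times[0,1]^n$ has at least $n$ structural constraints.*

**Proof.** With fewer than $n$ constraints, some nonzero $\eta\in\mathbb R^n$ is orthogonal to the $y$-coefficients of all of them. Let $y^0=(\tfrac12,\dots,\tfrac12)$, and scale $\eta$ so that $y^0+\eta\in[0,1]^n$. For each binary $x$, the same vectors $z$ are feasible at $(x,y^0)$ and at $(x,y^0+\eta)$. The values of $T$ at these points differ by a constant independent of $x$ and $z$. By (1), $\sum_jx_j\eta_j$ is then constant on $\{0,1\}^n$. This forces $\eta=0$, a contradiction. □

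The second result compares the number of node bounds with the number of available coefficients. Since the constraints of $S$ are retained at no charge, the instance must be arranged so that they cannot supply the bounds themselves.

**Theorem 7.** *Let $1\le d<n$, and let $q$ and $t$ be nonnegative integers with*

$$
(t+1)(n+q+2)<\binom{n-1}{d}. \tag{16}
$$

*There exist $\varepsilon>0$ and a feasible rational instance of QP, with $n$ binary variables, one continuous variable and bounded $S$, having the following property. Every linearization P with at most $q$ auxiliary variables and $t$ structural constraints has $v(\mathrm P,N)<v_1(N)-\varepsilon$ at some node $N$ of depth $d$.*

**Proof.** Let $\mathcal D$ be the family of $d$-element subsets of $\{1,\dots,n-1\}$. Identify each $D\in\mathcal D$ with the node that fixes its members to $1$. For $\theta\in(0,\tfrac12)^{\mathcal D}$, consider the instance with $f=y$ and with $S$ defined by $0\le x\le1$, $0\le y\le1$, and

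$$
y\ge\theta_D-\delta_D(x)-x_n,\qquad y\ge\theta_D-\delta_D(x)-(1-x_n)\qquad\forall D\in\mathcal D. \tag{17}
$$

Multiply the first inequality by $1-x_n$ and the second by $x_n$, and add. This shows that the level-1 RLT implies $y\ge\theta_D-\delta_D(x)$. Hence $v_1(D)\ge\theta_D$.

Let $x^D$ have entries $1$ on $D$, entry $\tfrac12$ in position $n$, and entries $0$ elsewhere. For $D'\ne D$ we have $\delta_{D'}(x^D)\ge1$. It follows that $(x^D,y)\in S$ for every $y\in[0,1]$. It also follows that $(x^D,\theta_D)$ is the midpoint of two points of $X$ with objective value $\theta_D$, obtained by setting $x_n$ to $0$ and to $1$.

Suppose that a linearization P of the stated size has $v(\mathrm P,D)\ge v_1(D)-\varepsilon$ for all $D$. Define

$$
\tau_D=\inf\{T(x^D,y,z):0\le y\le1,\ (x^D,y,z)\in Z\}. \tag{18}
$$

Every point feasible in (18) belongs to the relaxation at node $D$, so $\tau_D\ge\theta_D-\varepsilon$. Averaging the minimizers in (1) for the two points of $X$ just described gives $\tau_D\le\theta_D$. Thus

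$$
|\tau_D-\theta_D|\le\varepsilon\qquad\forall D\in\mathcal D. \tag{19}
$$

We now choose $\theta$ and $\varepsilon$ so that (19) cannot hold. After padding with zero rows and columns, $T$ and $Z$ are described by a vector $\xi$ of $(t+1)(n+q+2)$ real coefficients. One must also specify which rows are equations and which variables are nonnegative, for which there are finitely many choices. Program (18) does not involve (17), so its data are determined by $D$, by $\xi$, and by this choice.

Whenever (18) has a finite value, its standard form has an optimal basic solution. By Cramer's rule, $\tau_D$ is then the value at $\xi$ of one of finitely many rational functions, with nonzero denominator. Hence the vector $\tau=(\tau_D)$ lies in the image of one of finitely many rational maps, and this collection of maps depends only on $n,d,q,t$.

By (16), each map has more components than arguments. Its components are therefore algebraically dependent, so some nonzero polynomial vanishes on its image. Let $\Phi$ be the product of these polynomials. Then $\Phi$ is nonzero, does not depend on $\theta$ or $\varepsilon$, and satisfies $\Phi(\tau)=0$.

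Choose a rational $\theta\in(0,\tfrac12)^{\mathcal D}$ with $\Phi(\theta)\ne0$. By continuity, there is an $\varepsilon>0$ such that $\Phi$ has no zero within distance $\varepsilon$ of $\theta$ in the maximum norm. For this choice, (19) is impossible. □

For fixed $d\ge2$ and large $n$, condition (16) holds with $q=t=\lfloor c_dn^{d/2}\rfloor$ for some constant $c_d>0$. Hence, for even $d$, Theorem 4(b) has the optimal order among size bounds that depend only on $n$ and $d$. Theorem 4(a) is then within a factor $O(\log n)$ of optimal. Depth three can require size $\Omega(n^{3/2})$.

The instances (17) have $\Theta(n^d)$ constraints in $S$. Theorem 7 therefore does not exclude smaller formulations for problems with few constraints.

## 6. Conclusions

Concise linearizations can retain the RLT bound beyond the root. For feasible problems under the boundedness assumptions of Section 2, size $O(n\log n)$ retains it at all nodes of depth at most two, and size $O(n)$ does so to any prescribed accuracy. Two is the greatest depth for which the latter guarantee is possible in general. Asymptotically half as many variables and constraints as in [2] already cover the root and nearly quadratically many other nodes without loss.

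We have not determined whether the logarithmic factor is necessary for the lossless guarantee. For odd $d\ge3$, a gap also remains between the orders $n^{d/2}$ and $n^{(d+1)/2}$. Finally, the construction requires the node bounds to be computed in advance, and its powers of $W$ are unsuitable for floating-point solvers, so we make no computational claim. Obtaining comparable sizes with moderate coefficients would be the main step toward practical use.
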